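# Extended Admissibility and Nonstandard Bayes Risk without Separating Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duanmu and Roy proved that a decision procedure with finite risk is extended admissible exactly when its nonstandard extension has infinitesimal excess Bayes risk under some nonstandard prior. Their proof, like later arguments for related results, restricts the risk functions to a finite or hyperfinite set of parameters and extracts the prior from a separating hyperplane. We prove the full theorem without either step. A one-paragraph induction, whose only analytic ingredient is the supremum of a set of reals, gives a standard prior that handles finitely many competing procedures. One application of saturation then handles all of them.

## 1. Introduction

Complete class theorems, beginning with those of Wald [9], explain frequentist optimality in Bayesian terms. When the parameter space is finite, a procedure that cannot be improved by a uniform margin is Bayes. When it is infinite, this can fail, and the classical remedies require compactness, continuity, or boundedness. Duanmu and Roy [2, Thm. 5.17] removed all such hypotheses by allowing nonstandard priors and an infinitesimal excess in Bayes risk.

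Their proof rebuilds the geometry of the finite case inside a nonstandard model. The proof given here does its work with ordinary finite sums. Suppose that no procedure $\delta$ improves on $\delta_0$ by the margin $\eta>0$. Then the functions
$$\theta\mapsto r(\theta,\delta)-r(\theta,\delta_0)+\eta$$
form a convex set, and each of them is positive somewhere. We show that any finitely many of them have positive mean under a common prior, by merging two functions into one and using induction. Since the induction is on the number of competitors, the size of the parameter space is irrelevant. Its conclusion is exactly the finite intersection property that saturation requires.

No separation theorem, minimax theorem, or compactness argument in a topological space is used. The only result we import is the existence of a saturated nonstandard model, which the statement of the theorem already presupposes.

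### 1.1. Overview of the paper

Section 2 fixes the standard framework. Section 3 describes the earlier proofs and the ideas we borrow. Section 4 defines nonstandard Bayes optimality and proves the theorem of Duanmu and Roy, stated here as Theorem 4.5. Section 5 comments on the proof and its hypotheses.

## 2. Standard preliminaries

We work in the setting of [2]. A decision problem consists of a nonempty parameter space $\Theta$, a measurable action space $\mathbb A$, a loss $\ell:\Theta\times\mathbb A\to[0,\infty)$, and probability measures $(P_\theta)_{\theta\in\Theta}$ on a sample space $X$. A *procedure* $\delta$ assigns a probability measure $\delta(x,\cdot)$ on $\mathbb A$ to each $x\in X$. Its *risk* is
$$r_\delta(\theta)=r(\theta,\delta)=\int_X\int_{\mathbb A}\ell(\theta,a)\,\delta(x,\mathrm da)\,P_\theta(\mathrm dx),$$
where the inner integral is required to be measurable in $x$.

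Write $\mathcal D$ for the procedures whose risk is everywhere finite. This class is convex under mixing, and $\delta\mapsto r_\delta$ preserves convex combinations. Write $\mathcal D_0$ for its nonrandomized members, which we identify with maps $d:X\to\mathbb A$. Write $\mathcal D_{0,FC}$ for the convex class of finite mixtures of members of $\mathcal D_0$.

### 2.1. Admissibility

**Definition 2.1.** Let $\delta_0,\delta\in\mathcal D$, let $\mathcal C\subseteq\mathcal D$, and let $\eta>0$ be real.

1. $\delta_0$ is *$\eta$-dominated* by $\delta$ if $r_\delta+\eta\le r_{\delta_0}$ everywhere on $\Theta$.
2. $\delta_0$ is *extended admissible among $\mathcal C$* if there is no $\eta>0$ for which a member of $\mathcal C$ $\eta$-dominates it.

### 2.2. Bayes risk

Fix a $\sigma$-algebra on $\Theta$ that contains the singletons and makes the risk functions measurable. (In [2] it is the Borel $\sigma$-algebra of a Hausdorff topology.) A *prior* is a member of the set $\mathcal M_1(\Theta)$ of probability measures on $\Theta$. The *Bayes risk* of $\delta$ under a prior $\pi$ is
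$$r(\pi,\delta)=\int r_\delta\,\mathrm d\pi\in[0,\infty].$$

### 2.3. Convexity

**Condition (LC).** The action space is a real vector space, and each function $\ell(\theta,\cdot)$ is convex.

Under (LC), Duanmu and Roy treat a pointwise convex combination of nonrandomized procedures as a procedure [2, Lem. 2.11]. That is, they take its loss to be measurable in $x$. We read (LC) in the same way. Remark (iii) of Section 5 shows that their theorem requires this reading.

**Lemma 2.2.** *Suppose (LC) holds. If $\delta_0\in\mathcal D$ is extended admissible among $\mathcal D_0$, then it is extended admissible among $\mathcal D_{0,FC}$.*

*Proof.* Suppose $\delta_0$ is $\eta$-dominated by the mixture $\delta$ of $d_1,\dots,d_n\in\mathcal D_0$ with weights $p_1,\dots,p_n$. Put $d(x)=\sum_ip_id_i(x)$. Then $\ell(\theta,d(x))\le\sum_ip_i\ell(\theta,d_i(x))$, and integration gives $r_d\le r_\delta$. Thus $d$ belongs to $\mathcal D_0$ and $\eta$-dominates $\delta_0$. ∎

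## 3. Prior work

None of the results in this section is used in our proofs.

For finite $\Theta$, the classical argument separates the risk set from an orthant and normalizes the normal vector to obtain a prior. For arbitrary $\Theta$, bounded loss, and a convex class of procedures, Heath and Sudderth [6] showed that extended admissibility is equivalent to Bayes optimality under a finitely additive prior.

Duanmu and Roy [2] allow unbounded loss. They first develop nonstandard notions of domination, admissibility, and essential completeness. They then form risk sets over a hyperfinite set containing $\Theta$, and control mixtures with hyperreal weights by taking standard parts. Finally they transfer the separation theorem to hyperfinite dimension, apply saturation to the resulting hyperplanes, and convert a hyperplane into a prior.

The shortest argument of this kind that we know in the literature is due to Duanmu, Roy, and Schrittesser, who use it to prove the following.

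**Theorem 3.1** ([4, Thm. 3.5]). *For every convex class $\mathcal C$ of procedures,*
$$\inf_{\delta\in\mathcal C}\sup_{\theta\in\Theta}r(\theta,\delta)=\max_{\Pi\in{}^*\mathcal M_1(\Theta)}\ \inf_{\delta\in\mathcal C}\ \mathrm{st}\big({}^*r(\Pi,{}^*\delta)\big),$$
*where $\mathrm{st}$ is the standard part in the extended reals.*

Applied to the differences $r_\delta-r_{\delta_0}$, their argument also yields the hard direction of the theorem of [2]. It has four steps:

1. For finitely many procedures, compactness of the simplex of mixing weights reduces $\Theta$ to a finite set (see also [3, Lem. 3.3]).
2. The separation theorem gives a hyperplane between the restricted risk set and an orthant.
3. The normal vector is shown to be nonnegative and is normalized to a prior.
4. Saturation is applied to these standard priors.

We keep their fourth step. Lemma 4.3 replaces the first three, together with the theorems on which they rest.

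The statement of Lemma 4.3 is classical. It is the affine case of a theorem of the alternative of Fan, Glicksberg, and Hoffman [5], usually proved by separation. Citing that theorem, or a minimax theorem, would only move the difficulty elsewhere, so we prove the lemma from scratch. The idea of treating two functions by an extremal ratio and then inducting goes back to Kneser's proof of the minimax theorem [7]; Komiya [8] gives a related induction. Our contribution is a compressed form of this argument, using unnormalized measures, and the resulting proof of the whole theorem of [2].

## 4. Nonstandard Bayes

As in [2], fix a nonstandard extension of a superstructure whose ground set contains $\mathbb R\cup\Theta\cup\mathbb A\cup X$. We take it to be $\kappa$-saturated for an uncountable cardinal $\kappa$ exceeding $|\Theta|$ and $|\mathcal D|$. Such extensions exist for every $\kappa$ (see [1]), and have the following properties.

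- *Extension.* Points of the ground set are fixed by $*$.
- *Transfer.* A bounded first-order sentence holds if and only if its $*$-transform does. In particular, ${}^*S=S$ for finite $S\subseteq\Theta$, and a bounded formula with internal parameters defines an internal subset of any internal set.
- *Saturation.* A family of fewer than $\kappa$ internal sets has a common point if each finite subfamily does.

A *hyperfinite* subset of ${}^*\Theta$ is a member of the extension of the family of finite subsets of $\Theta$. Some hyperfinite set contains $\Theta$, by saturation applied to the sets $\{T\text{ hyperfinite}:\theta\in T\}$ for $\theta\in\Theta$.

A *nonstandard prior* is an element $\Pi$ of ${}^*\mathcal M_1(\Theta)$. It *concentrates on* a hyperfinite set $T$ if $\Pi(T)=1$. In that case ${}^*r(\Pi,\Delta)\in{}^*\mathbb R$ for every $\Delta\in{}^*\mathcal D$, by transfer of the fact that finitely supported priors give finite Bayes risk.

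For $\mathcal C\subseteq\mathcal D$, put ${}^\sigma\mathcal C=\{{}^*\delta:\delta\in\mathcal C\}$; this is written $\mathcal C^*$ in [2]. Let $({}^\sigma\mathcal D_0)_{FC}$ be the set of mixtures $\sum_{i=1}^np_i\,{}^*\delta_i$, where $n\in\mathbb N$, each $\delta_i\in\mathcal D_0$, and the weights $p_i\in{}^*[0,1]$ sum to one. Thus
$${}^\sigma\mathcal D_0\subseteq{}^\sigma\mathcal D_{0,FC}\subseteq({}^\sigma\mathcal D_0)_{FC}.\tag{4.1}$$

**Definition 4.1** ([2, Def. 5.1]). Let $\Delta_0\in{}^*\mathcal D$, let $\mathcal E\subseteq{}^*\mathcal D$, and let $\Pi$ be a nonstandard prior. Then $\Delta_0$ is *nonstandard Bayes under $\Pi$ among $\mathcal E$* if ${}^*r(\Pi,\Delta_0)\in{}^*\mathbb R$ and there is an infinitesimal $\epsilon\ge0$ such that
$${}^*r(\Pi,\Delta_0)\le{}^*r(\Pi,\Delta)+\epsilon\qquad\text{for all }\Delta\in\mathcal E.$$
It is *nonstandard Bayes among $\mathcal E$* if this holds for some $\Pi$.

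One direction of the equivalence is the usual observation that a uniform improvement survives integration.

**Theorem 4.2.** *Let $\delta_0\in\mathcal D$ and $\mathcal C\subseteq\mathcal D$. If ${}^*\delta_0$ is nonstandard Bayes among ${}^\sigma\mathcal C$, then $\delta_0$ is extended admissible among $\mathcal C$.*

*Proof.* Take $\Pi$ and $\epsilon$ as in Definition 4.1, and suppose $\delta\in\mathcal C$ $\eta$-dominates $\delta_0$. Then $r(\pi,\delta)+\eta\le r(\pi,\delta_0)$ for every prior $\pi$. By transfer and the choice of $\Pi$,
$${}^*r(\Pi,{}^*\delta)+\eta\le{}^*r(\Pi,{}^*\delta_0)\le{}^*r(\Pi,{}^*\delta)+\epsilon.$$
The middle term lies in ${}^*\mathbb R$, hence so does ${}^*r(\Pi,{}^*\delta)$. Cancelling gives $\eta\le\epsilon$, which is impossible for a positive real $\eta$. ∎

### 4.1. Finitely many competitors

The next lemma is entirely standard. In its proof, a *measure* is a finite nonnegative combination of point masses on $\Theta$, of any total mass. We write $\mu f=\sum_\theta\mu\{\theta\}f(\theta)$.

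**Lemma 4.3.** *Let $F$ be a convex set of real-valued functions on $\Theta$, each of which is positive at some point. For all $f_1,\dots,f_n\in F$, there is a finitely supported prior $\pi$ with $\pi f_i>0$ for every $i$.*

*Proof.* We use induction on $n$. For $n=1$, take a point mass.

For $n\ge2$, let $K$ be the set of measures $\mu$ with $\mu f_i>0$ for $3\le i\le n$. It is closed under sums and positive multiples. Put
$$c=\sup\left\{\frac{\mu f_1}{\mu f_2}:\ \mu\in K,\ \mu f_2>0\right\}.$$
This set of ratios is nonempty, by the induction hypothesis for $f_2,\dots,f_n$. If $c>0$, then some $\mu\in K$ has $\mu f_1>0$ and $\mu f_2>0$, and we normalize it to obtain $\pi$.

Suppose instead that $c\le0$, and let $h=f_1-cf_2$. Then $h/(1-c)\in F$ by convexity. The induction hypothesis for $h/(1-c),f_3,\dots,f_n$ gives $\nu\in K$ with $\nu h>0$. Scale $\nu$ down so that $\nu f_2>-1$. By the definition of $c$ and rescaling, there is $\mu\in K$ with $\mu f_2=1$ and $\mu f_1>c-\nu h$. Then $\mu+\nu\in K$, and
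$$(\mu+\nu)f_2=1+\nu f_2>0,\qquad(\mu+\nu)(f_1-cf_2)=\mu f_1-c+\nu h>0.$$
So the ratio for $\mu+\nu$ exceeds $c$, a contradiction. ∎

### 4.2. Nonstandard complete class theorems

Definition 4.1 asks for one infinitesimal that serves all competitors. We therefore apply saturation to the prior and the tolerance together.

**Theorem 4.4.** *Let $\mathcal C\subseteq\mathcal D$ be nonempty and convex, and let $\delta_0\in\mathcal D$ be extended admissible among $\mathcal C$. For every hyperfinite $T\subseteq{}^*\Theta$ containing $\Theta$, the extension ${}^*\delta_0$ is nonstandard Bayes among ${}^\sigma\mathcal C$ under a nonstandard prior concentrating on $T$.*

*Proof.* For $\delta\in\mathcal C$ and an integer $k\ge1$, let $A_{\delta,k}$ be the internal set of pairs $(\Pi,\epsilon)\in{}^*\mathcal M_1(\Theta)\times{}^*\mathbb R$ such that
$$\Pi(T)=1,\qquad0<\epsilon\le1/k,\qquad{}^*r(\Pi,{}^*\delta_0)\le{}^*r(\Pi,{}^*\delta)+\epsilon.$$
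A pair lying in all of these sets proves the theorem, since $\epsilon$ is then infinitesimal and $\Pi(T)=1$ gives ${}^*r(\Pi,{}^*\delta_0)\in{}^*\mathbb R$. By saturation, it suffices to find a common point of finitely many of them, say $A_{\delta_1,k_1},\dots,A_{\delta_n,k_n}$.

Let $\eta=\min_i1/k_i$. The set $F=\{r_\delta-r_{\delta_0}+\eta:\delta\in\mathcal C\}$ is convex. Each of its members is positive somewhere, because $\delta_0$ is not $\eta$-dominated. Lemma 4.3 gives a prior $\pi$ with finite support $S$ such that
$$r(\pi,\delta_0)<r(\pi,\delta_i)+\eta\qquad(1\le i\le n).$$
Since ${}^*S=S\subseteq T$, transfer shows that $({}^*\pi,\eta)$ lies in every $A_{\delta_i,k_i}$. ∎

We can now assemble the main theorem of [2].

**Theorem 4.5** (Duanmu and Roy [2, Thm. 5.17]). *For $\delta_0\in\mathcal D$, statements (1)–(3) are equivalent.*

1. *$\delta_0$ is extended admissible among $\mathcal D_{0,FC}$.*
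2. *${}^*\delta_0$ is nonstandard Bayes among ${}^\sigma\mathcal D_{0,FC}$.*
3. *${}^*\delta_0$ is nonstandard Bayes among $({}^\sigma\mathcal D_0)_{FC}$.*

*Under (LC), they are also equivalent to each of the following.*

4. *$\delta_0$ is extended admissible among $\mathcal D_0$.*
5. *${}^*\delta_0$ is nonstandard Bayes among ${}^\sigma\mathcal D_0$.*

*The equivalences persist when (2), (3), and (5) are strengthened to say that the prior can be chosen to concentrate on any prescribed hyperfinite set $T\subseteq{}^*\Theta$ containing $\Theta$.*

*Proof.* Assume (1), and fix $T$. Theorem 4.4 with $\mathcal C=\mathcal D_{0,FC}$ supplies a prior $\Pi$ concentrating on $T$ and an infinitesimal $\epsilon$. For $\Delta=\sum_ip_i\,{}^*\delta_i\in({}^\sigma\mathcal D_0)_{FC}$, transfer of the linearity of Bayes risk gives
$${}^*r(\Pi,\Delta)+\epsilon=\sum_ip_i\big({}^*r(\Pi,{}^*\delta_i)+\epsilon\big)\ge{}^*r(\Pi,{}^*\delta_0).$$
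Thus (1) implies the strengthened form of (3).

By (4.1), statement (3) implies (2) and (5) with the same prior. Each strengthened form implies the plain one, because a hyperfinite set containing $\Theta$ exists. By Theorem 4.2, (2) implies (1) and (5) implies (4). Under (LC), (4) implies (1) by Lemma 2.2. ∎

## 5. Miscellaneous remarks

(i) In [2], a hyperplane must be separated from mixtures with hyperreal weights. Admissibility therefore has to be extended to those mixtures before any prior exists, and this is the purpose of standard parts and nonstandard essential completeness in that proof. Here the prior is found first, and those mixtures are handled afterwards by averaging an inequality. Prescribing $T$ also costs nothing, because every prior produced by Lemma 4.3 is supported inside $\Theta$.

(ii) Theorem 4.4 applies to any nonempty convex class, including $\mathcal D$ itself, and does not require $\delta_0\in\mathcal C$. Its proof uses only two facts about risk: it is real-valued, and it preserves convex combinations.

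(iii) The measurability convention of Section 2.3 plays no part in the equivalence of (1)–(3). Without it, however, (4) need not imply (1), as the following example shows.

Let $X=[0,1]$ with its Borel sets, and let $V\subset X$ be non-Borel. Let $U$ be the space of finitely supported real functions on $X$, with norm $\|u\|=\sum_x|u_x|$ and unit vectors $e_x$. Actions are triples $(u,s,t)\in U\times\mathbb R^2$. There are two kinds of states.

- In state $(y,n,j)$, where $y\in X$, $n\ge1$ is an integer, and $j=\pm1$, the observation is $y$ and the loss is $n\|u-e_y\|+n|s-j|+|t|$.
- In one further state $\star$, the observation is $0$ and the loss is $\max\{|s|,\sum_{x\in V}u_x\}+|t|$.

All these losses are convex. For each real $t$, the two maps $x\mapsto(e_x,\pm1,t)$ belong to $\mathcal D_0$. Their equal mixture $\delta^t$ has risk $n+|t|$ at $(y,n,j)$ and risk $1+|t|$ at $\star$. So $\delta^0$ $1$-dominates $\delta^1$, and (1) fails for $\delta^1$.

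Now suppose that $d=(u,s,t)\in\mathcal D_0$ satisfies $r_d\le r_{\delta^1}$. Taking the worse sign $j$ gives $\|u(y)-e_y\|+|s(y)|\le1/n$ for all $y$ and $n$. Hence $u(y)=e_y$ and $s(y)=0$ for all $y$. But then
$$\ell(\star,d(x))-\ell((0,1,1),d(x))=\mathbf 1_V(x)-2\cdot\mathbf 1_{\{x\ne0\}}-1$$
is not Borel, contradicting $d\in\mathcal D_0$. So (4) holds for $\delta^1$.
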